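# A short proof of the convergence rate of GT-SAGA for decentralized general convex optimization

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Xin, Das, Kar, and Khan showed that GT-SAGA minimizes a smooth convex finite sum over a network at the rate $\mathcal O(1/K)$, and that this rate does not depend on the topology when the nodes hold enough data. Their proof imports its main error estimates from a separate nonconvex analysis. This paper gives a short, self-contained proof that covers the whole stated step-size range and has explicit constants. The descent inequality is made to retain one sum of squared gradient differences, and that sum absorbs both the variance and the consensus error. With another step-size, the same argument improves the topology-independent factor from $m^{2/3}/n^{1/3}$ to $\sqrt{m/n}$, for $n$ nodes with $m$ samples each.**

## I. Introduction

A decentralized stochastic gradient method differs from gradient descent in two ways: its gradients are sampled, and its nodes disagree. **GT-SAGA** addresses the first with a table of past gradients and the second with gradient tracking. Its analysis is complicated by the interaction of the two errors, since noise creates disagreement and disagreement affects the table.

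For general convex problems, the convergence rate of **GT-SAGA** was established by Xin, Das, Kar, and Khan [1, Theorem 1]. They control the variance through the distance from the average iterate to the points stored in the table. This distance is coupled to the consensus and tracking errors. The coupling is resolved by the linear-systems analysis of [2], whose conclusions are quoted in [1] and then converted into bounds involving the optimality gap. We know of no other proof of this theorem.

In this paper, we compare every gradient with its value at a minimizer, which removes the coupling. Our contributions are as follows.

(i) We derive the theorem from three elementary inequalities. Each holds for every step-size and is proved independently of the other two. No tracking-error estimate or system of error recursions is needed, and the only quoted result is a textbook inequality for smooth convex functions.

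(ii) We cover the step-size range exactly as stated in [1], for weight matrices that need not be symmetric. That range contains the constant $12$ where the imported estimate [1, Lemma 5] requires $48$.

(iii) We obtain a better dependence on the local sample size as a by-product.

**Related Work:** The individual ingredients are known. Comparing the table with the gradients at a minimizer, and offsetting the variance by a squared-gradient term in the convexity inequality, are ideas from the original analysis of SAGA [3]; see [4] for a unified convex treatment. Square-root dependence on the sample size is known for centralized convex SVRG [5]. Decentralized variance reduction under strong convexity is studied in [6], [7].

Norms of entire error sequences are used in the small-gain analysis of gradient tracking in [8], and the tracking recursion is unrolled in [9]. The analysis in [10] is centered at the minimizer, for symmetric positive semidefinite weights, and its authors suggest that this may help with variance reduction. Closest to our Lemma 3 is the work of Alghunaim, Cai, and Sayed [11, Section 4.1], who write the consensus error of a variant of gradient tracking as an exact convolution and use the $\ell_1$ and $\ell_2$ norms of its kernel. The results in [9]–[11] assume uniformly bounded noise variance and do not yield the theorem of [1]. What we add is the observation that a single retained term absorbs all the errors of **GT-SAGA**, under a step-size condition that does not involve $m$.

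**Notation:** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\lesssim$ for inequality up to a universal constant. Given local vectors $\mathbf a_1,\dots,\mathbf a_n$, their stack is $\mathbf a$ and their mean is $\overline{\mathbf a}$. The $\sigma$-algebra $\mathcal F^k$ is generated by the samples drawn before iteration $k$. A step-size bound with a zero denominator is read as $+\infty$.

Section II states the problem, and Section III gives the algorithm and the results. Section IV contains the complete proof, and Section V concludes. An appendix, which the proof does not use, extends the result to nonconvex components.

## II. Problem Formulation

Each of $n$ nodes of a directed graph holds $m$ smooth convex functions $f_{i,j}:\mathbb R^p\to\mathbb R$, as in [1, Section II]. Communicating only along the edges, the nodes aim to solve

$$\min_{\mathbf x\in\mathbb R^p}F(\mathbf x):=\frac1n\sum_{i=1}^nf_i(\mathbf x),\qquad f_i(\mathbf x):=\frac1m\sum_{j=1}^mf_{i,j}(\mathbf x).$$

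Communication is described by a nonnegative $n\times n$ weight matrix $\underline{\mathbf W}$. We set $\mathbf W:=\underline{\mathbf W}\otimes\mathbf I_p$ and $\mathbf J:=\frac1n\mathbf 1_n\mathbf 1_n^\top\otimes\mathbf I_p$.

## III. GT-SAGA Algorithm and Main Results

Algorithm 1 is the method analyzed in [1], [2].

---

**Algorithm 1 (GT-SAGA).** Start from $\mathbf x_i^0=\mathbf z_{i,j}^0=\overline{\mathbf x}^0$ and $\mathbf y^0=\mathbf g^{-1}=\mathbf 0$. For $k=0,1,2,\dots$:

1. Each node $i$ draws $\tau_i^k$ and $s_i^k$ uniformly from $\{1,\dots,m\}$, all draws being independent, and forms
$$\mathbf g_i^k=\nabla f_{i,\tau_i^k}(\mathbf x_i^k)-\nabla f_{i,\tau_i^k}(\mathbf z^k_{i,\tau_i^k})+\frac1m\sum_{j=1}^m\nabla f_{i,j}(\mathbf z_{i,j}^k).$$
2. The network updates
$$\mathbf y^{k+1}=\mathbf W(\mathbf y^k+\mathbf g^k-\mathbf g^{k-1}),\qquad \mathbf x^{k+1}=\mathbf W(\mathbf x^k-\alpha\mathbf y^{k+1}).$$
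3. Each node sets $\mathbf z_{i,j}^{k+1}=\mathbf x_i^k$ if $j=s_i^k$, and $\mathbf z_{i,j}^{k+1}=\mathbf z_{i,j}^k$ otherwise.

---

**Assumption 1.** *The convex functions $f_{i,j}$ are $L$-smooth, and $F$ attains its minimum $F^*$ at a point $\mathbf x^*$.*

**Assumption 2.** *The matrix $\underline{\mathbf W}$ is doubly stochastic, and its second largest singular value $\lambda=\|\mathbf W-\mathbf J\|$ is less than one.*

Let $\widehat{\mathbf x}_i^K:=\frac1K\sum_{k=0}^{K-1}\mathbf x_i^k$, and let $\nabla\mathbf f(\mathbf x^0)$ be the stack of the vectors $\nabla f_i(\overline{\mathbf x}^0)$. The following is [1, Theorem 1] with explicit constants.

**Theorem 1.** *Under Assumptions 1 and 2, suppose that*

$$0<\alpha L\le\min\left\{\frac18,\ \frac{(1-\lambda^2)^2}{12\lambda},\ \frac{(1-\lambda^2)^{3/4}}{18\lambda^{1/2}m^{1/2}},\ \frac{n^{1/3}}{16m^{2/3}}\right\}.\tag{1}$$

*Then, for every $K\ge1$,*

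$$\sum_{k=0}^{K-1}\mathbb E\big[F(\overline{\mathbf x}^k)-F^*\big]\le\frac{\|\overline{\mathbf x}^0-\mathbf x^*\|^2}{\alpha}+\frac{\|\nabla\mathbf f(\mathbf x^0)\|^2}{24nL},\tag{2}$$

*and $\mathbb E[F(\frac1n\sum_i\widehat{\mathbf x}_i^K)-F^*]$ is at most $1/K$ times the right side. For the largest $\alpha$ allowed by (1),*

$$\mathbb E\Big[F\Big(\frac1n\sum_{i=1}^n\widehat{\mathbf x}_i^K\Big)-F^*\Big]\lesssim\frac{ML\|\overline{\mathbf x}^0-\mathbf x^*\|^2}{K}+\frac{\|\nabla\mathbf f(\mathbf x^0)\|^2}{nLK},\tag{3}$$

*where*

$$M:=\max\left\{\frac{m^{1/2}}{(1-\lambda)^{3/4}},\ \frac1{(1-\lambda)^2},\ \frac{m^{2/3}}{n^{1/3}}\right\}.$$

*If $m\ge n^2(1-\lambda)^{-9/2}$, then $M=m^{2/3}/n^{1/3}$, which does not depend on the topology.*

The proof also gives a sharper rate.

**Corollary 1.** *Under Assumptions 1 and 2, let $\alpha L=\min\big\{\frac18,\frac{(1-\lambda^2)^2}{12\lambda},\frac{1-\lambda^2}{m^{1/3}},\sqrt{n/m}\big\}$. Then (3) holds with $M$ replaced by*

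$$M':=\max\left\{\frac{m^{1/3}}{1-\lambda},\ \frac1{(1-\lambda)^2},\ \sqrt{\frac mn}\right\}.$$

We make two comments on these statements.

- We always have $M'\le M$. Indeed, $\sqrt{m/n}\le m^{2/3}/n^{1/3}$, and the first entry of $M'$ is at most the geometric mean of the first two entries of $M$ with weights $2/3$ and $1/3$.

- Assumption 1 of [1] attaches the constant $L$ to the averages $f_i$, but the lemmas that [1] imports from [2] assume it for the components $f_{i,j}$. The theorem has to be read in the latter way, because it is false otherwise. To see this, take $n=2$, $p=1$, $\mathbf W=\mathbf J$, $\overline x^0=1$, $m\ge2$, $f_{i,1}(x)=mx^2/2$, and $f_{i,j}=0$ for $j>1$. Each $f_i$ is $1$-smooth, and $\alpha=m^{-2/3}/16$ satisfies (1) with $L=1$. With probability $(1-1/m)^{4m}\ge4^{-4}$, index $1$ is never drawn in the first $m$ iterations, and then $\overline x^k=1-k\alpha$ for $k\le m$. For $K=m$, the left side of (2) thus grows at least like $m^{5/3}$, while the right side is $\mathcal O(m^{2/3})$.

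## IV. Convergence Analysis

Replacing $f_{i,j}$ by $f_{i,j}/L$ and $\alpha$ by $\alpha L$ leaves the iterates $\mathbf x^k$ unchanged, so we take $L=1$.

Fix $K\ge1$. For a random array $\mathbf a$ of vectors in $\mathbb R^p$, indexed by $i$ or by $(i,j)$, let $|\mathbf a|^2$ be the expected average of the squared norms of its entries. For a sequence of arrays, let $\|\mathbf a\|_K^2:=\sum_{k=0}^{K-1}|\mathbf a^k|^2$. Both are $L^2$ norms, and they are finite below because every iterate takes finitely many values. We use four sequences:

$$\begin{aligned}
\mathbf c_i^k&:=\mathbf x_i^k-\overline{\mathbf x}^k,&\qquad \mathbf d_{i,j}^k&:=\nabla f_{i,j}(\mathbf x_i^k)-\nabla f_{i,j}(\mathbf x^*),\\
\mathbf v_i^k&:=\mathbf g_i^k-\nabla f_i(\mathbf x_i^k),&\qquad \mathbf u_i^k&:=\nabla f_i(\mathbf x_i^k)-\nabla f_i(\mathbf x^*).
\end{aligned}$$

The matching capital letters $C,D,V,U$ denote their norms $\|\cdot\|_K$. Since $\mathbf u_i^k$ is the mean of $\mathbf d_{i,j}^k$ over $j$, we have $U\le D$. Given $\mathcal F^k$, the noise vectors $\mathbf v_1^k,\dots,\mathbf v_n^k$ are independent and have mean zero.

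Finally, let $S$ be the left side of (2), let $\mathbf g_i^*:=\nabla f_i(\mathbf x^*)$, and put

$$R:=\|\overline{\mathbf x}^0-\mathbf x^*\|,\qquad\zeta:=|\mathbf g^*|,\qquad\zeta_0:=\|\nabla\mathbf f(\mathbf x^0)\|/\sqrt n.$$

Then $\mathbf g^k=\mathbf g^*+\mathbf u^k+\mathbf v^k$ for $k\ge0$, and smoothness gives $\zeta\le\zeta_0+R$.

### A. Descent Inequality with Convexity

Every convex $1$-smooth function $h$ satisfies, for all $\mathbf x,\mathbf y\in\mathbb R^p$ [12, Theorem 2.1.5],

$$\tfrac12\|\nabla h(\mathbf y)-\nabla h(\mathbf x)\|^2\le h(\mathbf y)-h(\mathbf x)-\langle\nabla h(\mathbf x),\mathbf y-\mathbf x\rangle\le\tfrac12\|\mathbf y-\mathbf x\|^2.\tag{4}$$

The first lemma follows the usual descent argument, as in [1, Lemma 1], but uses the lower bound in (4) in place of zero. This produces the term $D^2$.

**Lemma 1 (Descent).** *For every $\alpha>0$,*

$$2S+D^2\le\frac{R^2}\alpha+P^2,\qquad\text{where }P:=\Big(\alpha U^2+\frac\alpha nV^2+C^2\Big)^{1/2}.$$

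*Proof:* Apply (4) to $f_{i,j}$ at $\mathbf x=\mathbf x_i^k$, taking $\mathbf y=\overline{\mathbf x}^k$ in the upper bound and $\mathbf y=\mathbf x^*$ in the lower bound. Subtraction gives

$$f_{i,j}(\overline{\mathbf x}^k)-f_{i,j}(\mathbf x^*)+\tfrac12\|\mathbf d_{i,j}^k\|^2\le\langle\nabla f_{i,j}(\mathbf x_i^k),\overline{\mathbf x}^k-\mathbf x^*\rangle+\tfrac12\|\mathbf c_i^k\|^2.$$

The average of $\nabla f_{i,j}(\mathbf x_i^k)$ over $(i,j)$ is $\mathbb E[\overline{\mathbf g}^k|\mathcal F^k]$. Averaging, taking expectations, and summing over $k$ therefore yields

$$2S+D^2\le2\sum_{k=0}^{K-1}\mathbb E\langle\overline{\mathbf g}^k,\overline{\mathbf x}^k-\mathbf x^*\rangle+C^2.$$

Double stochasticity gives $\overline{\mathbf y}^{k+1}=\overline{\mathbf g}^k$ and $\overline{\mathbf x}^{k+1}=\overline{\mathbf x}^k-\alpha\overline{\mathbf g}^k$, so

$$2\langle\overline{\mathbf g}^k,\overline{\mathbf x}^k-\mathbf x^*\rangle=\frac{\|\overline{\mathbf x}^k-\mathbf x^*\|^2-\|\overline{\mathbf x}^{k+1}-\mathbf x^*\|^2}{\alpha}+\alpha\|\overline{\mathbf g}^k\|^2.$$

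The fractions sum to at most $R^2/\alpha$. Since $\nabla F(\mathbf x^*)=\mathbf 0$, we have $\overline{\mathbf g}^k=\overline{\mathbf u}^k+\overline{\mathbf v}^k$. The noise vectors are conditionally independent and centered, so $\mathbb E\|\overline{\mathbf g}^k\|^2\le|\mathbf u^k|^2+|\mathbf v^k|^2/n$. Summing over $k$ completes the proof. □

### B. Variance Bound

The second lemma is the table estimate of centralized SAGA [3], summed over time. The network plays no role in it.

**Lemma 2 (Variance).** *For every $\alpha>0$, we have $V\le2D+\sqrt m\,R$.*

*Proof:* Let $\mathbf b_{i,j}^k:=\nabla f_{i,j}(\mathbf z_{i,j}^k)-\nabla f_{i,j}(\mathbf x^*)$. The vector $\mathbf v_i^k$ equals $\mathbf d^k_{i,\tau_i^k}-\mathbf b^k_{i,\tau_i^k}$ minus its conditional mean, so

$$V\le\|\mathbf d-\mathbf b\|_K\le D+\|\mathbf b\|_K.\tag{5}$$

Each table entry is replaced with probability $1/m$, so $|\mathbf b^{k+1}|^2=(1-\frac1m)|\mathbf b^k|^2+\frac1m|\mathbf d^k|^2$. Summing over $k$ and using $|\mathbf b^0|\le R$ gives $\|\mathbf b\|_K^2\le D^2+mR^2$. Substitute this in (5). □

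### C. Consensus Bound

The third lemma solves the linear recursion in Algorithm 1 explicitly, in the manner of [9], [11]. Define $\beta,\gamma\ge0$ by

$$\beta:=\sum_{t\ge1}\alpha t\lambda^{t+1}=\frac{\alpha\lambda^2}{(1-\lambda)^2},\qquad\gamma^2:=\sum_{t\ge1}(\alpha t\lambda^{t+1})^2=\frac{\alpha^2\lambda^4(1+\lambda^2)}{(1-\lambda^2)^3}.$$

**Lemma 3 (Consensus).** *For every $\alpha>0$, we have $C\le2\beta U+2\gamma V+\gamma\zeta$.*

*Proof:* Unrolling the two updates and using $\mathbf W\mathbf x^0=\mathbf x^0$ gives

$$\mathbf y^k=\sum_{t=1}^k\mathbf W^t(\mathbf g^{k-t}-\mathbf g^{k-t-1}),\qquad\mathbf x^k=\mathbf x^0-\alpha\sum_{t=1}^kt\,\mathbf W^{t+1}(\mathbf g^{k-t}-\mathbf g^{k-t-1}).$$

Let $\mathbf H_t:=\alpha t(\mathbf W-\mathbf J)^{t+1}$, so that $\|\mathbf H_t\|\le\alpha t\lambda^{t+1}$. Write $(\mathbf H*\mathbf a)^k:=\sum_{t=1}^k\mathbf H_t\mathbf a^{k-t}$, which is zero for $k\le0$. Multiply the formula for $\mathbf x^k$ by $\mathbf I-\mathbf J$. Since $(\mathbf I-\mathbf J)\mathbf W^{t+1}=(\mathbf W-\mathbf J)^{t+1}$ and $\mathbf g^{-1}=\mathbf 0$, we get

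$$\mathbf c^k=(\mathbf H*\mathbf g)^{k-1}-(\mathbf H*\mathbf g)^k.$$

Now substitute $\mathbf g^k=\mathbf g^*+\mathbf u^k+\mathbf v^k$. The constant part contributes the sequence $-\mathbf H_k\mathbf g^*$, whose norm is at most $\gamma\zeta$. Delaying a sequence, with zeros inserted at the start, does not increase $\|\cdot\|_K$. Hence

$$C\le2\|\mathbf H*\mathbf u\|_K+2\|\mathbf H*\mathbf v\|_K+\gamma\zeta.$$

The same fact and the triangle inequality give $\|\mathbf H*\mathbf u\|_K\le\beta U$. The $\mathbf v^k$ are martingale differences, so cross terms vanish and

$$\|\mathbf H*\mathbf v\|_K^2=\sum_{k=0}^{K-1}\sum_{t=1}^k|\mathbf H_t\mathbf v^{k-t}|^2\le\gamma^2V^2.\qquad\square$$

### D. Proof of Theorem 1

We first use only the two bounds in (1) that do not involve $m$. They give $\beta\le\lambda(1+\lambda)^2/12\le\lambda(1+\lambda^2)/6$ and $\gamma\le\lambda\sqrt{1-\lambda^4}/12\le1/12$. Consequently,

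$$\begin{aligned}
2\beta+4\gamma&\le\frac\lambda3\Big(1+\lambda^2+\sqrt{1-\lambda^4}\Big)\le\frac{1+\sqrt2}3\lambda\le\frac56\lambda,\\
\alpha=\alpha(1-\lambda^2)+\alpha\lambda^2&\le(1-\lambda^2)\Big(\frac18+\frac{\lambda(1-\lambda^2)}{12}\Big)\le\frac{1-\lambda^2}6.
\end{aligned}\tag{6}$$

Put $r:=\sqrt m\,R$. By Lemmas 2 and 3,

$$U\le D,\qquad V\le2D+r,\qquad C\le\tfrac56\lambda D+\gamma(2r+\zeta).$$

The number $P$ is the length of the vector $(\sqrt\alpha\,U,\sqrt{\alpha/n}\,V,C)$, and (6) shows that $\alpha+4\alpha/n+(\frac56\lambda)^2\le\frac56$. The triangle inequality in $\mathbb R^3$ thus gives

$$P\le\sqrt{5/6}\,D+B,\qquad\text{where }B:=\Big(\frac\alpha nr^2+\gamma^2(2r+\zeta)^2\Big)^{1/2}.\tag{7}$$

By the Cauchy–Schwarz inequality, $P^2\le D^2+6B^2$. The term $D^2$ now cancels in Lemma 1, leaving $S\le R^2/(2\alpha)+3B^2$. Since $(2r+\zeta)^2\le(3\sqrt m\,R+\zeta_0)^2\le18mR^2+2\zeta_0^2$ and $\gamma\le1/12$, we conclude that

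$$S\le\Big(\frac12+\frac{3m\alpha^2}n+54\,m\alpha\gamma^2\Big)\frac{R^2}\alpha+\frac{\zeta_0^2}{24}.\tag{8}$$

The last two bounds in (1) serve only to control the bracket. They imply

$$\frac{m\alpha^2}n\le\Big(\frac{m^2\alpha^3}n\Big)^{1/2}\le\frac1{64},\qquad m\alpha\gamma\le\frac{\sqrt2\,m\alpha^2\lambda^2}{(1-\lambda^2)^{3/2}}\le\frac{\sqrt2}{324}\le\frac1{216}.\tag{9}$$

The bracket is therefore at most $\frac12+\frac3{64}+\frac1{48}<1$. Undoing the normalization $L=1$ proves (2).

Because $\frac1n\sum_i\widehat{\mathbf x}_i^K=\frac1K\sum_{k<K}\overline{\mathbf x}^k$, Jensen's inequality gives the bound for the averaged iterate. The largest step-size in (1) satisfies $1/\alpha\le18ML$, which gives (3). The last claim follows by comparing the three entries of $M$. □

*Proof of Corollary 1:* Inequality (8) still applies. Now $m\alpha^2/n\le1$ and $m\alpha\gamma^2\le2m\alpha^3/(1-\lambda^2)^3\le2$, so its bracket is bounded by a universal constant. Jensen's inequality and $1/\alpha\le12M'L$ finish the proof. □

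## V. Conclusions

The convex rate of **GT-SAGA** follows from a descent inequality, the SAGA table recursion, and an explicit formula for the consensus error. The squared gradient differences retained in the descent inequality absorb the variance and the disagreement, up to terms that depend only on the initialization. The sample size $m$ enters only through the error of the initial table, which is why the same proof gives the sharper rate of Corollary 1.

## Appendix: Nonconvex Components

The problem in [1] has convex components, but the argument given there uses only the convexity of the averages $f_i$. Our proof extends to that setting once Lemma 2 is replaced. The replacement uses the table distance of [2].

**Proposition 1.** *Suppose that in Assumption 1 convexity is required only of the $f_i$, with each $f_{i,j}$ still $L$-smooth. Then Theorem 1 holds with the factor $1/24$ in (2) replaced by $4$.*

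*Proof:* Take $L=1$. Applying (4) to $f_i$ instead of $f_{i,j}$ proves Lemma 1 with $U$ in place of $D$. Lemma 3 and the bounds (6) and (9) are unchanged.

Let $\mathbf q_{i,j}^k:=\overline{\mathbf x}^k-\mathbf z_{i,j}^k$ and $Q:=\|\mathbf q\|_K$. The first inequality in (5) and smoothness give $V\le C+Q$. The vector $\mathbf q_{i,j}^{k+1}$ equals $-\mathbf c_i^k-\alpha\overline{\mathbf g}^k$ if $s_i^k=j$, and $\mathbf q_{i,j}^k-\alpha\overline{\mathbf g}^k$ otherwise. The draw $s_i^k$ is independent of $(\mathcal F^k,\overline{\mathbf g}^k)$. Using $\overline{\mathbf c}^k=\mathbf 0$ and $\mathbb E[\overline{\mathbf g}^k|\mathcal F^k]=\overline{\mathbf u}^k$, we obtain

$$|\mathbf q^{k+1}|^2\le\tfrac1m|\mathbf c^k|^2+\big(1-\tfrac1m\big)\big(|\mathbf q^k|^2+2\alpha|\mathbf q^k||\mathbf u^k|\big)+\alpha^2\big(|\mathbf u^k|^2+\tfrac1n|\mathbf v^k|^2\big).$$

Sum over $k$, and use $\mathbf q^0=\mathbf 0$, the Cauchy–Schwarz inequality, and (9):

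$$Q^2\le C^2+2(m-1)\alpha UQ+m\alpha^2U^2+V^2/64.$$

Completing the square, with $(m-1)^2+m\le m^2$, gives $Q\le C+2m\alpha U+V/8$. Together with $V\le C+Q$ and Lemma 3, this yields

$$(7/8-4\gamma)V\le4\beta U+2m\alpha U+2\gamma\zeta.$$

The factor $7/8-4\gamma$ is at least $2\beta$ by (6), and at least $1/2$ because $\gamma\le1/12$. Hence $V\le2U+r$ with $r:=4m\alpha U+4\gamma\zeta$.

It follows that (7) holds with this $r$ and with $U$ in place of $D$. By the triangle inequality and (9),

$$B\le\Big(\frac1{256}+\frac1{729}\Big)^{1/2}U+\big(16\alpha+(8\gamma+1)^2\big)^{1/2}\gamma\zeta\le0.073\,U+\frac\zeta4.$$

Thus $P\le0.99\,U+\zeta/4$, and the Cauchy–Schwarz inequality gives $P^2\le U^2+4\zeta^2$. The modified Lemma 1 now yields $S\le R^2/(2\alpha)+2\zeta^2$. Since $\zeta\le\zeta_0+R$ and $\alpha\le1/8$, we conclude that $S\le R^2/\alpha+4\zeta_0^2$. The remaining claims follow as in Section IV-D. □
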